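\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\ZZ{\mathbb{Z}}
\def\II{\mathbf{1}}
\def\Cov{\mathrm{Cov}}
\def\Var{\mathrm{Var}}
\newcommand{\eps}{\varepsilon}

\title{Threshold widths for networks with dependent components:\\ the random-cluster model near $q=1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the random-cluster model with cluster weight $1\leq q\leq 1+c$, where $c>0$ is a very small absolute constant. On every graph with $n$ edges, a threshold located away from 0 and 1 has a width at least of order $1/\sqrt n$, and at least of order $n^{-1/2+\delta}$ for the connection of two vertices, with $\delta>0$ absolute. Both bounds come from an estimate on edge covariances which is uniform over all graphs. For the same values of $q$, we deduce that the random-cluster measure on $\ZZ^d$ is unique for every $d\geq2$ and every $p$, and that the partition function of an arbitrary graph admits a fully polynomial randomized approximation scheme.
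\end{abstract}

\noindent\emph{Keywords:} threshold width; reliability network; random-cluster model; random minor; spectral independence; Tutte polynomial.

\noindent\emph{AMS classification:} Primary 60K35; Secondary 60K10, 82B20, 68W20.

\section{Introduction}
Let $G=(V,E)$ be a finite graph with $n$ edges, loops and multiple edges being allowed. In a configuration $x\in\{0,1\}^E$, the edge $e$ is \emph{open} if $x_e=1$ and \emph{closed} otherwise. The \emph{clusters} are the connected components formed by the open edges, isolated vertices included. We write $k(x)$ for their number and $|x|$ for the number of open edges. Given $q>0$ and parameters $p_e\in[0,1]$, the \emph{random-cluster measure} is
$$\phi_G(x)=\frac{1}{Z_G}\,q^{k(x)}\prod_{e\in E}p_e^{x_e}(1-p_e)^{1-x_e}\;.$$
We write $\phi_p$ when all the $p_e$ are equal to $p$, and we call $G$ \emph{fair} when they are all equal to $1/2$. For $q=1$, the edges are independent.

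Two standard facts will be used throughout (see Grimmett \cite{Grimmett}). Given the states of some edges, the other ones follow the random-cluster measure of the \emph{minor} in which the open edges are contracted and the closed ones deleted. In particular, given all the other edges, an edge of parameter $1/2$ is open with probability $1/2$ if they connect its endpoints, and $1/(1+q)$ if they do not.

If $q\geq1$ and $A\subset\{0,1\}^E$ is increasing and non trivial, then $p\mapsto\phi_p(A)$ is an increasing bijection of $[0,1]$. Let $\alpha\mapsto p(\alpha)$ be its inverse.

\begin{defn}
For $\eps\in\,]0,1/2[$, the \emph{transition interval} of $A$ is $[p(\eps),p(1-\eps)]$. Its length $\tau(A,\eps)$ is the \emph{threshold width} of $A$.
\end{defn}

For independent components, the possible widths are well understood. When the threshold of a symmetric property is located away from 0 and 1, its width lies between the orders $1/\sqrt n$ and $1/\log n$ (Friedgut and Kalai \cite{FK}). Rossignol \cite{Rossignol} obtained all the sufficiently regular intermediate orders by taking products of reliability systems, and Ahlberg and Steif \cite{AS} studied the possible limit shapes. Graham and Grimmett \cite{GG} extended the bound $1/\log n$ to monotonic measures, and thus to random-cluster measures with $q\geq1$.

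The bound $1/\sqrt n$ is of a different nature. For any event $A$,
\begin{equation}
\label{eqderiv}
\frac{d\phi_p(A)}{dp}=\frac{\Cov(\II_A,|x|)}{p(1-p)}\;,
\end{equation}
so that this bound holds whenever $\Var(|x|)=O(n)$. Such an estimate says that the specific heat is bounded, even at a critical point. It fails for $q=2$ and for large $q$ (see section \ref{examples}). One may therefore ask whether it survives, on all graphs, for any $q>1$ at all.

The main result of this paper, Theorem \ref{thmmain}, shows that it does. There are absolute constants $c,\delta,C>0$ such that, if $|q-1|\leq c$, then for every graph, all parameters $p_e$ and all disjoint sets of edges $S$ and $T$,
\begin{equation}
\label{eqmain}
\Gamma_G(S,T):=\sum_{e\in S}\sum_{e'\in T}|\Cov(x_e,x_{e'})|\;\leq\;C\,|q-1|\,|S|^{1/2-\delta}\,|T|^{1/2+\delta}\;.
\end{equation}
For $1\leq q\leq 1+c$, this has three consequences.
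\begin{itemize}
\item Thresholds located away from 0 and 1 have a width at least of order $1/\sqrt n$, and at least of order $n^{-1/2+\delta}$ for the connection of two vertices (Theorem \ref{thmwidth}).
\item On $\ZZ^d$, the free and wired measures coincide for every $d\geq 2$ and every $p$. Thus, the phase transition has no latent heat (Theorem \ref{thmunique}).
\item The heat-bath dynamics mixes in polynomial time on every fair graph, and $Z_G$ can be approximated in randomized polynomial time for all graphs and all parameters (Theorem \ref{thmalgo}).
\end{itemize}

Uniqueness for every $p$ was known when $d=2$ and $1\leq q\leq4$ (Duminil-Copin, Sidoravicius and Tassion \cite{DST}), and in every dimension when $q=2$ (Aizenman, Duminil-Copin and Sidoravicius \cite{ADS}, Raoufi \cite{Raoufi}). Approximation schemes on general graphs were known for $q\leq1$ (Anari et al. \cite{ALOV}) and for $q=2$ (Jerrum and Sinclair \cite{JS}, see also Guo and Jerrum \cite{GuoJ}). For $q>2$, the problem is \#BIS-hard (Goldberg and Jerrum \cite{GJ}). To our knowledge, uniqueness in dimension $d\geq3$ and approximation on general graphs were open for every $q\in\,]1,2[$. We settle both only on a short initial part of this interval. We do not address the absence of an infinite cluster at the critical point.

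The proof reveals all the edges but a proportion $\theta$, and shows that, for a suitable $\theta$, the large blocks of the remaining minor contain far fewer than $\theta^2n$ edges. Several ingredients are borrowed. Shrinking by random restrictions is classical for Boolean formulas (see H\aa stad \cite{Hastad}). The exploration martingale and the ghost field go back to Aizenman, Kesten and Newman \cite{AKN}. Lemma \ref{lemlinks} starts from an inequality of the type found by Newman \cite{Newman}, and Lemma \ref{lemtwo} is a variant of the two-ghost inequality of Hutchcroft \cite{Hutchcroft}. Revealing one coordinate at a time, at a cost quadratic in the covariances, is the principle of Oppenheim's trickling-down theorem \cite{Oppenheim} and of the localization schemes of Chen and Eldan \cite{CE}. The final continuity argument is the usual bootstrap of the lace expansion.

Section \ref{examples} gathers some known examples. In section \ref{product}, the product of networks reduces \eqref{eqmain} to fair graphs. Random minors are studied in section \ref{minors}. We prove \eqref{eqmain} and the bounds on widths in section \ref{widths}, and the other two consequences in section \ref{consequences}.

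\section{Examples of threshold widths under random-cluster measures}
\label{examples}
The following examples show what can be hoped for. They are not used in the proofs.

\begin{ex} Forests\\
On a forest, $k(x)=|V|-|x|$. The edges are then independent, with parameter $p/(p+q(1-p))$. Hence all the orders of width built in \cite{Rossignol} occur for every $q\geq1$. In particular, the $\lfloor n/2\rfloor$-out-of-$n$ system has a width of order $1/\sqrt n$.
\end{ex}

\begin{ex} Networks of independent components\\
Let $q=1$, and let $A$ be the event that two given vertices are connected. Moore and Shannon \cite{MS} bounded the slope of $\phi_p(A)$ by $O(\sqrt n)$, for $p$ away from 0 and 1. For series-parallel graphs, the narrowest width is $n^{-\beta}$ with $\beta=\log_2(\sqrt5-1)\approx0.306$ (Valiant \cite{Valiant}, Boppana \cite{Boppana}). Dubiner and Zwick \cite{DZ} showed that general graphs give narrower thresholds.
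\end{ex}

\begin{ex} \label{exising} The planar Ising model\\
For $q=2$, the specific heat on $\ZZ^2$ diverges at the critical point (Onsager \cite{Onsager}). Thus $\Var(|x|)/n$ is unbounded, and \eqref{eqmain} cannot be extended to $q=2$.
\end{ex}

\begin{ex} Coexistence of phases\\
For large $q$, on a torus of dimension $d\geq2$, two phases with distinct edge densities coexist in a window of width $1/n$ (Borgs, Koteck\'y and Miracle-Sol\'e \cite{BKM}). A $k$-out-of-$n$ system, with $k/n$ between the two densities, then has a width of order $1/n$.
\end{ex}

\section{The product of networks}
\label{product}
The product of \cite{Rossignol} replaces each component of a system by a copy of another system. For networks, it is compatible with the random-cluster measure, as is well known. From now on, $1/2\leq q\leq2$.

\begin{defn}
A \emph{network} $H$ is a graph with edge parameters and two distinct vertices called poles. Its \emph{state} $\sigma$ is 1 if the poles are connected, and 0 otherwise. Let $k^\circ$ be the number of clusters containing no pole. The expectation being taken with independent edges, we put
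$$b_i(H)=\EE\big[q^{k^\circ}\II_{\sigma=i}\big]\;,\qquad p(H)=\frac{b_1(H)}{b_0(H)+b_1(H)}\;.$$
The \emph{product} $(H_e)_{e\in E}\otimes G$ is obtained by replacing each edge $e$ of $G$ by $H_e$, the poles being glued to the endpoints of $e$.
\end{defn}

\begin{prop}
\label{propprod}
Let $G'=(H_e)\otimes G$, and give to each edge $e$ of $G$ the parameter $p(H_e)$.
\begin{enumerate}
\item Under $\phi_{G'}$, the family of states $(\sigma_e)$ has law $\phi_G$.
\item Given $(\sigma_e)$, the configurations of the $H_e$ are independent, and the law of the one in $H_e$ depends only on $\sigma_e$.
\item $Z_{G'}=Z_G\prod_e\big(b_0(H_e)+b_1(H_e)\big)$.
\end{enumerate}
\end{prop}
\begin{proof}
The number of clusters in $G'$ is $k(\sigma)+\sum_ek^\circ_e$. The weight of a configuration is therefore $q^{k(\sigma)}$ times one factor for each $H_e$. When $\sigma_e$ is fixed, this factor sums to $b_{\sigma_e}(H_e)$. The three assertions follow.
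\end{proof}

\begin{lem}
\label{lemapprox}
For every $p\in[0,1]$ and $\zeta\in\,]0,1/2[$, there is a fair network $H$ with $O(\zeta^{-1}\log^2(1/\zeta))$ edges such that $|p(H)-p|\leq\zeta$.
\end{lem}
\begin{proof}
For $\ell$ fair edges in series, $b_1=2^{-\ell}$ and $b_0=2^{-\ell}((1+q)^\ell-1)/q$. The resulting parameter is $r_\ell=q/((1+q)^\ell+q-1)$. If $H$ consists of $j$ such paths in parallel, then
$$p(H)=1-(1-r_\ell)^j\;,\qquad b_0(H)+b_1(H)=(2^\ell r_\ell)^{-j}\;.$$
Take the least $\ell$ with $r_\ell\leq\zeta$. As $j$ grows from 0, $p(H)$ increases by steps of at most $\zeta$, and it exceeds $1-\zeta$ for some $j=O(\zeta^{-1}\log(1/\zeta))$.
\end{proof}

\begin{lem}
\label{lemreduc}
If \eqref{eqmain} holds for all fair graphs, then it holds for arbitrary parameters, with $9C$ in place of $C$.
\end{lem}
\begin{proof}
By continuity, we may suppose that $0<p_e<1$. We replace each edge $e$ by a network $H_e$ made of a fair edge $e^\circ$ and an edge $e^*$ of parameter $b$. Let
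$$\kappa_e=\PP(x_{e^\circ}=1\mid\sigma_e=1)-\PP(x_{e^\circ}=1\mid\sigma_e=0)\;.$$
If $p_e\leq1/2$, we put the two edges in series, and
$$p(H_e)=\frac{b}{b+1+q(1-b)}\;,\qquad\kappa_e=1-\frac{1-b}{1+q(1-b)}\geq\frac13\;.$$
If $p_e>1/2$, we put them in parallel. Then $p(H_e)=(1+b)/2$ and $\kappa_e=1/(1+b)\geq1/2$. In both cases, some $b\in[0,1]$ gives $p(H_e)=p_e$. By Proposition \ref{propprod}, for $e\neq g$,
$$\Cov(x_{e^\circ},x_{g^\circ})=\kappa_e\kappa_g\,\Cov(\sigma_e,\sigma_g)\;.$$
Hence $\Gamma_G(S,T)\leq9\,\Gamma_{G'}(S^\circ,T^\circ)$, where $S^\circ=\{e^\circ:e\in S\}$ and similarly for $T^\circ$.

Now replace each $e^*$ by a network given by Lemma \ref{lemapprox}. The new graph is fair, and the edges $e^\circ$ have the same joint law as in $G'$ with parameters modified by at most $\zeta$. We apply \eqref{eqmain} to $S^\circ$ and $T^\circ$ in this graph, and let $\zeta$ tend to 0.
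\end{proof}

\section{Large blocks in a random minor}
\label{minors}
This section uses only the following property of the random-cluster measure.

\begin{defn}
Let $1/3\leq r\leq1/2$ and $0\leq\eta\leq1/12$. A law with full support on $\{0,1\}^E$ is \emph{$(r,\eta)$-regular} if, for every $e$, the conditional probability
$$\pi_e=\PP(x_e=1\mid x_g,\ g\neq e)$$
always satisfies $|\pi_e-r|\leq\eta$. In particular, $1/4\leq\pi_e\leq3/4$.
\end{defn}
Regularity is preserved when one conditions on the states of some edges, and when one takes a marginal.

In the next three lemmas, we fix a graph, a regular law, a number $h>0$ and weights $w(v)\geq\deg(v)$. We denote by $C_v$ the vertex set of the cluster of $v$, and by $W_v$ its total weight. Each vertex $v$ is coloured green with probability $1-e^{-hw(v)}$ and white otherwise, independently of everything else. A cluster is \emph{green} if it contains a green vertex, and \emph{white} otherwise.

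We explore $C_v$ by examining, according to a fixed rule, one edge at a time among those which touch the part already discovered. This takes at most $W_v$ steps. Let $Y_i$ be the sum of the quantities $x_e-\EE[x_e\mid\mbox{past}]$ over the first $i$ steps, and let $Y_v^*$ be its final value. Then $(Y_i)$ is a martingale whose increments have conditional variance at most $1/4$. Stopping it at time $\lfloor u\rfloor$ gives, for every $u>0$,
\begin{equation}
\label{eqmart}
\EE\big[(Y^*_v)^2\,\II_{W_v\leq u}\big]\leq u/4\;.
\end{equation}
We write $\nabla_eF$ for the value of $F$ with $e$ open, minus its value with $e$ closed.

\begin{lem}
\label{lemipp}
Let $X_v$ be the sum of $x_e-\pi_e$ over the edges touching $C_v$. Then $|X_v-Y_v^*|\leq2\eta W_v$, and for every function $F$ of $C_v$,
$$\sum_e\EE\big[\pi_e(1-\pi_e)\nabla_eF\big]=\EE[FX_v]\;.$$
\end{lem}
\begin{proof}
Both $\pi_e$ and $\EE[x_e\mid\mbox{past}]$ are within $\eta$ of $r$, whence the first assertion. Conditioning on the other edges,
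$$\EE[F(x_e-\pi_e)]=\EE[\pi_e(1-\pi_e)\nabla_eF]\;.$$
The function $F\,\II_{\{e\text{ does not touch }C_v\}}$ does not depend on $x_e$, so it is orthogonal to $x_e-\pi_e$. It remains to sum over $e$.
\end{proof}

\begin{defn}
A \emph{chain} of length $\ell$ is a sequence $(D_0,e_1,D_1,\ldots,e_\ell,D_\ell)$, where the $D_i$ are distinct clusters and the edge $e_i$ joins $D_{i-1}$ to $D_i$. It is a \emph{link} if $\ell\geq1$, $D_0$ and $D_\ell$ are green, and the other $D_i$ are white. We denote by $N_\ell$ the expected number of links of length $\ell$.
\end{defn}
The edges of a chain are closed. A link and its reversal are counted separately.

\begin{lem}
\label{lemlinks}
If $\eta\leq\sqrt h/4$, then $N_\ell\leq(4/\sqrt h)^{\ell-1}N_1$ for every $\ell\geq1$.
\end{lem}
\begin{proof}
Let $\lambda=4/\sqrt h$. Let $a_\ell(v)$ be the expected number of chains of length $\ell$ with $D_0=C_v$, in which $D_\ell$ is green and all the other clusters are white. Thus $a_0(v)=\EE[1-e^{-hW_v}]$. We first show that $a_1(v)\leq\lambda a_0(v)$.

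Take $F=e^{-hW_v}$. Since $\pi_e\geq1/4$, Lemma \ref{lemipp} gives
\begin{equation}
\label{eqa1}
a_1(v)=\sum_e\EE\big[(1-\pi_e)(-\nabla_eF)\big]\leq4\,\big|\EE[FY_v^*]\big|+8\eta\,\EE[W_vF]\;.
\end{equation}
The inequality $ue^{-hu}\leq(1-e^{-hu})/h$ shows that $\EE[W_vF]\leq a_0(v)/h$.

During the exploration, let us look at the colour of each vertex when it is discovered, and stop at the first green one. Let $\nu$ be the number of edges examined. It is at most the total weight of the white vertices looked at. The same inequality then yields
$$\EE[\nu]\leq\frac1h\sum_{u\in V}\PP(u\mbox{ is looked at})\,(1-e^{-hw(u)})=\frac{a_0(v)}{h}\;.$$
We have $\EE[Y_\nu]=0$, and $Y_\nu=Y^*_v$ when $C_v$ is white. Therefore
$$\big|\EE[FY^*_v]\big|=\big|\EE[Y_\nu\,\II_{C_v\text{ green}}]\big|\leq\sqrt{a_0(v)\,\EE[\nu]/4}\leq\frac{a_0(v)}{2\sqrt h}\;.$$
With \eqref{eqa1}, this proves that $a_1(v)\leq\lambda a_0(v)$.

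Now condition on $C_v$, on its colours and on the states of the edges touching it. The graph $G-C_v$ carries an $(r,\eta)$-regular law and independent colours. If $a'_\ell$ denotes the corresponding quantity in this graph, then
$$a_{\ell+1}(v)=\EE\Big[\II_{C_v\text{ white}}\sum_{e=uu',\ u\in C_v,\ u'\notin C_v}a'_\ell(u')\Big]\;.$$
By induction on $\ell$, simultaneously for all graphs and all $(r,\eta)$-regular laws, $a_{\ell+1}\leq\lambda a_\ell$. Hence $a_{\ell-1}\leq\lambda^{\ell-1}a_0$. The same conditioning, applied to the first cluster of a link, gives
$$N_\ell=\EE\Big[\sum_{D\text{ green}}\ \sum_{e=uu',\ u\in D,\ u'\notin D}a'_{\ell-1}(u')\Big]\;,$$
where $a'$ is computed in $G-D$. Comparing with the case $\ell=1$ ends the proof.
\end{proof}

The number $N_1$ is always at most of order $\sqrt h\,w(V)$. It is much smaller when few vertices belong to clusters of weight close to $1/h$.

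\begin{lem}
\label{lemtwo}
Let $0<a\leq1$ and $\eta\leq\sqrt{ah}/4$. Suppose that
\begin{equation}
\label{eqgap}
\sum_vw(v)\,\PP\Big(\frac ah<W_v\leq\frac1{ah}\Big)\leq a^2w(V)\;.
\end{equation}
Then $N_1\leq32\sqrt{ah}\;w(V)$.
\end{lem}
\begin{proof}
Let $\psi(u)=(1-e^{-hu})/u$, so that $\psi(u)\leq\min(h,1/u)$. Given $x$, the expected number of green clusters is
$$Q=\sum_{v:\,w(v)>0}w(v)\,\psi(W_v)\;.$$
If $e$ is closed and joins two distinct clusters of weights $u$ and $u'$, then $-\nabla_eQ=(1-e^{-hu})(1-e^{-hu'})$, which is the probability that both are green. For any other closed edge, $\nabla_eQ=0$. By Lemma \ref{lemipp},
$$N_1=2\sum_e\EE\big[(1-\pi_e)(-\nabla_eQ)\big]\leq8\sum_vw(v)\Big(\EE\big[\psi(W_v)|Y_v^*|\big]+2\eta\Big)\;.$$
We split the last expectation according to the value of $W_v$, and use \eqref{eqmart} with the Cauchy--Schwarz inequality. The range $W_v\leq a/h$ contributes at most $\sqrt{ah}/2$. The range $W_v>1/(ah)$, cut into dyadic intervals, contributes at most
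$$\sum_{j\geq0}ah\,2^{-j}\cdot\frac12\sqrt{\frac{2^{j+1}}{ah}}=(1+\sqrt2)\sqrt{ah}\;.$$
The middle range contributes at most $\frac12\sqrt{h/a}$ times the square root of its probability. By \eqref{eqgap} and concavity, the average of this term with weights $w(v)$ is at most $\sqrt{ah}/2$. Finally, $2\eta\leq\sqrt{ah}/2$. These four bounds add up to less than $4\sqrt{ah}$.
\end{proof}

The \emph{blocks} of a graph are the classes of edges for the relation ``to be equal or to lie on a common cycle''. Let the edge set of $G$ be a disjoint union $S\cup T$, and let $x$ be a random element of $\{0,1\}^S$. Let $R\subset S$ contain each edge with probability $\theta$, independently of the others and of $x$. We contract the open edges of $S\setminus R$ and delete the closed ones. This leaves a random minor $G_R$, with edge set $R\cup T$.

\begin{prop}
\label{propshrink}
For every $\rho\in\,]0,1]$, there are $\theta_0>0$, $\eta_0>0$ and $m_0\geq1$ with the following property. Suppose that $S\neq\emptyset$, that $|T|\leq|S|/m_0$, and that the law of $x$ is $(1/2,\eta_0)$-regular. Let $B$ be the set of edges of $R$ whose block in $G_R$ meets $T$ or has more than $m_0$ edges. Then, for some $\theta\in[\theta_0,1/16]$,
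$$\EE|B|\leq\rho\,\theta^2|S|\;.$$
\end{prop}
\begin{proof}
We put
$$a=10^{-9}\rho^2\;,\qquad J=\lceil a^{-4}e^{1/a}\rceil\;,\qquad h_0=a^{2J}\;,$$
$$\theta_0=\frac{\sqrt{h_0}}{16}\;,\qquad\eta_0=\frac{\sqrt{ah_0}}4\;,\qquad m_0=\frac4{h_0}\;.$$
We work in the graph $(V,S)$. Let $w(v)$ be the degree of $v$, increased by $2/h_0$ if $v$ is an endpoint of an edge of $T$. Then $w(V)\leq3|S|$.

\emph{Choice of $\theta$.} The intervals $]a/h,1/(ah)]$, for $h=a^2,a^4,\ldots,a^{2J}$, are disjoint. So one of these values of $h$ satisfies
\begin{equation}
\label{eqpigeon}
\sum_vw(v)\,\mu\Big(\frac ah<W_v\leq\frac1{ah}\Big)\leq\frac{w(V)}J\;,
\end{equation}
where $\mu$ is the uniform measure on $\{0,1\}^S$. We take $\theta=\sqrt h/16$. Note that $\eta_0\leq\theta/2$.

\emph{The contracted edges.} Let $y_e=x_e\II_{e\notin R}$. The vertices of $G_R$ are the clusters of $y$. Given $(x_g,\II_{g\in R})$ for all $g\neq e$, the edge $e$ belongs to $R$ with probability $\theta$, and $y_e=1$ with probability $(1-\theta)\pi_e$. This number lies in $[1/2-\theta,1/2]$. By averaging, we obtain three facts.
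\begin{enumerate}
\item[(i)] The law of $y$ is $((1-\theta)/2,\eta_0)$-regular.
\item[(ii)] Its one-edge conditional probabilities are within $\theta$ of $1/2$.
\item[(iii)] Given $y$, any $\ell$ distinct edges closed in $y$ all belong to $R$ with probability at most $(2\theta)^\ell$.
\end{enumerate}
The event in \eqref{eqpigeon} is determined by the first $\lfloor1/(ah)\rfloor$ steps of the exploration of $C_v$. By (ii), the law of these steps for $y$ has a density with respect to their law under $\mu$ whose second moment is at most $(1+4\theta^2)^{1/(ah)}\leq e^{1/a}$. By the Cauchy--Schwarz inequality, the left-hand side of \eqref{eqgap}, computed for $y$, is at most $w(V)\sqrt{e^{1/a}/J}\leq a^2w(V)$. Lemmas \ref{lemlinks} and \ref{lemtwo} thus apply to $y$.

\emph{Edges of $B$ lie on links.} Fix $x$, $R$ and $e\in B$. We claim that, with probability at least $(1-\exp(-2))^2\geq1/2$ over the colours, $e$ lies on a simple path of $G_R$ made of edges of $R$ and joining two distinct green clusters.

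Suppose first that the block of $e$ meets $T$. Take a cycle through $e$ and an edge of $T$. On this cycle, the maximal run of edges of $R$ containing $e$ is a simple path. Its two ends are distinct clusters of weight at least $2/h$, and the claim follows.

Otherwise, the block is a loopless graph without cut vertex, made of $m>m_0$ edges of $R$. Its degrees are at most $m$ and add up to $2m$. Its vertices can therefore be split into two groups, each of total degree at least $m/2$. Each group has weight at least $2/h$, so both contain a green cluster with the required probability. In such a graph, any edge lies on a simple path between any two distinct vertices. This proves the claim.

Cutting the path at its green clusters, we find a link which contains $e$ and has all its edges in $R$. The reversed link has the same property. Since $2\theta\cdot4/\sqrt h=1/2$, we get from (iii) and Lemma \ref{lemlinks}
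$$\EE|B|\leq\sum_{\ell\geq1}\ell\,(2\theta)^\ell N_\ell\leq2\theta N_1\sum_{\ell\geq1}\ell\,2^{1-\ell}=8\theta N_1\;.$$
By Lemma \ref{lemtwo}, $8\theta N_1\leq8\theta\cdot32\sqrt a\cdot16\theta\cdot3|S|\leq\rho\theta^2|S|$.
\end{proof}

\section{Covariances and threshold widths for $q$ close to 1}
\label{widths}
We shall use a kernel slightly smaller than the right-hand side of \eqref{eqmain}, because it is stable under convolution. For $0<\delta\leq1/18$, let
$$f(u)=\frac{e^{-\delta|u|}}{(1+\delta|u|)^2}\;,\qquad K(s,t)=\sqrt{st}\;f\Big(\log\frac st\Big)\;,$$
with $K(s,t)=0$ if $st=0$. Note that $K(s,t)\leq s^{1/2-\delta}t^{1/2+\delta}$. The function $\log f$ is $3\delta$-Lipschitz. Hence $K$ is increasing in each variable, $K(s,t)/s$ is decreasing in $s$, and
\begin{equation}
\label{eqscale}
\alpha\,K(s,t)\leq K(\alpha s,t)\leq\alpha^{1/2-3\delta}K(s,t)\qquad\mbox{for }0<\alpha\leq1\;.
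\end{equation}
Moreover, one of $|u|$ and $|u'|$ is at least $|u-u'|/2$, so that
$$f(u)f(u')\leq4f(u-u')\big[(1+\delta|u|)^{-2}+(1+\delta|u'|)^{-2}\big]\;.$$
The sum $\sum_{j\geq1}j^{-1}(1+\delta|\log(j/s)|)^{-2}$ is bounded uniformly in $s\geq1$. Consequently, there is a constant $C_\delta$ such that, for all $s,t\geq1$,
\begin{equation}
\label{eqconv}
6\sum_{j\geq1}\frac{K(j,s)K(j,t)}{j^2}\leq C_\delta K(s,t)\;.
\end{equation}

Let $\Lambda=\Lambda_n(q)$ be the least number such that $\Gamma_G(S,T)\leq\Lambda K(|S|,|T|)$ for all fair graphs $G$ with at most $n$ edges and all disjoint $S$ and $T$. We suppose that $|q-1|\leq1/12$. The measure of a fair graph is then $(1/2,|q-1|)$-regular.

\begin{lem}
\label{lemreveal}
Let $G$ be fair, with at most $n$ edges, and let $S$ and $T$ be disjoint. Let $G'$ be the random minor obtained by revealing, under $\phi_G$, all the edges outside $S\cup T$. Then
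$$\Gamma_G(S,T)\leq\EE\,\Gamma_{G'}(S,T)+C_\delta\Lambda^2K(|S|,|T|)\;.$$
\end{lem}
\begin{proof}
Let $U$ be the set of edges outside $S\cup T$, and suppose that $j=|U|\geq1$. By the Cauchy--Schwarz inequality, some $g\in U$ satisfies
$$\Gamma_G(\{g\},S)\,\Gamma_G(\{g\},T)\leq\frac{\Gamma_G(U,S)\,\Gamma_G(U,T)}{j^2}\leq\Lambda^2\,\frac{K(j,|S|)K(j,|T|)}{j^2}\;.$$
Since $x_g$ takes only two values,
$$\Cov(x_e,x_{e'})=\EE\big[\Cov(x_e,x_{e'}\mid x_g)\big]+\frac{\Cov(x_e,x_g)\,\Cov(x_{e'},x_g)}{\Var(x_g)}\;,$$
where $\Var(x_g)\geq1/6$. We take absolute values and sum over $e\in S$ and $e'\in T$. Then we repeat the argument in the fair minor obtained by revealing $g$, until $U$ is empty. The error terms are summed by \eqref{eqconv}.
\end{proof}

\begin{thm}
\label{thmmain}
There are absolute constants $c,\delta,C>0$ such that the following holds for $|q-1|\leq c$. For every finite graph, all parameters $p_e\in[0,1]$ and all disjoint sets of edges $S$ and $T$,
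$$\sum_{e\in S}\sum_{e'\in T}|\Cov(x_e,x_{e'})|\leq C\,|q-1|\,|S|^{1/2-\delta}\,|T|^{1/2+\delta}\;.$$
\end{thm}

\begin{rem}
The constants are effective, but $c$ and $\delta$ are extremely small. Example \ref{exising} shows that $c$ must be less than 1. We do not know its best value.
\end{rem}

\begin{proof}[Proof of Theorem \ref{thmmain}]
Let $\theta_1,\eta_1,m_1$ be given by Proposition \ref{propshrink} for $\rho_1=1/512$. Choose $\delta\in\,]0,1/18]$ such that $\theta_1^{-6\delta}\leq2$. Then let $\theta_2,\eta_2,m_2$ be given by the same proposition for $\rho_2=1/(4m_1)$. We shall prove that, if $|q-1|\leq\min(\eta_1,\eta_2)$, then
\begin{equation}
\label{eqboot}
\Lambda\leq\frac\Lambda2+\frac{C_1}2\big(\Lambda^2+|q-1|\big)\;,
\end{equation}
where $C_1$ is absolute. In particular, $C_1$ does not depend on $n$.

Let $G$ be fair with at most $n$ edges, and let $S$ and $T$ be disjoint, of sizes $s\geq t\geq1$. We must bound $\Gamma_G(S,T)/K(s,t)$ by the right-hand side of \eqref{eqboot}. By Lemma \ref{lemreveal}, we may suppose that $E=S\cup T$, at an additional cost of $C_\delta\Lambda^2$. Recall that distinct blocks are independent under a random-cluster measure, since $|V|-k(x)$ is additive over blocks.

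\emph{First case: $t\leq s/m_1$.} Let $\theta$, $R$ and $B$ be as in Proposition \ref{propshrink}, applied with $\rho_1$ to the marginal of $\phi_G$ on $S$. In $G_R$, the edges of $R\setminus B$ are independent of those of $T$. Applying Lemma \ref{lemreveal} to $R$ and $T$, we get
$$\theta\,\Gamma_G(S,T)=\EE\,\Gamma_G(R,T)\leq\Lambda\,\EE K(|B|,t)+C_\delta\Lambda^2K(s,t)\;.$$
Let $s_0=\rho_1\theta^2s$, so that $\EE|B|\leq s_0$. We have $K(u,t)\leq(1+u/s_0)K(s_0,t)$ for every $u\geq0$. By \eqref{eqscale},
$$\EE K(|B|,t)\leq2(\rho_1\theta^2)^{1/2-3\delta}K(s,t)\leq2\rho_1^{1/3}\theta_1^{-6\delta}\,\theta K(s,t)\leq\frac\theta2K(s,t)\;.$$
Therefore
$$\Gamma_G(S,T)\leq\Big(\frac\Lambda2+\frac{C_\delta\Lambda^2}{\theta_1}\Big)K(s,t)\;.$$

\emph{Second case: $t>s/m_1$.} By \eqref{eqscale} and the symmetry of $K$, we have $s\leq m_1K(s,t)$. We now apply Proposition \ref{propshrink} with $\rho_2$ to the pair $(E,\emptyset)$. Thus $R$ is a random subset of $E$, and $\EE|B|\leq2\rho_2\theta^2s$. Lemma \ref{lemreveal} gives
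$$\theta^2\,\Gamma_G(S,T)=\EE\,\Gamma_G(R\cap S,R\cap T)\leq\EE\,\Gamma_{G_R}(R\cap S,R\cap T)+C_\delta\Lambda^2K(s,t)\;.$$
In $G_R$, the pairs of edges of $B$ contribute at most $\Lambda K(|B|,|B|)=\Lambda|B|$. Every other correlated pair lies in a block with at most $m_2$ edges. Up to isomorphism, there are finitely many such blocks, and their covariances are smooth functions of $q>0$ which vanish at $q=1$. These pairs thus contribute at most $C_2|q-1|\,s$, with $C_2$ absolute. As $2\rho_2m_1=1/2$, we obtain
$$\Gamma_G(S,T)\leq\Big(\frac\Lambda2+\frac{C_2m_1|q-1|+C_\delta\Lambda^2}{\theta_2^2}\Big)K(s,t)\;.$$
This proves \eqref{eqboot}.

\emph{Conclusion.} Inequality \eqref{eqboot} reads $\Lambda\leq C_1(\Lambda^2+|q-1|)$. Let
$$c=\min\Big(\eta_1,\eta_2,\frac1{8C_1^2}\Big)\;.$$
For $|q-1|\leq c$, the value $\Lambda=1/(2C_1)$ is impossible. For fixed $n$, the function $q\mapsto\Lambda_n(q)$ is a maximum of finitely many continuous functions, and it vanishes at $q=1$. So it stays below $1/(2C_1)$ on $[1-c,1+c]$. It follows that $\Lambda_n(q)\leq2C_1|q-1|$ on this interval, for every $n$. This is the result for fair graphs, and Lemma \ref{lemreduc} gives the general case.
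\end{proof}

\begin{cor}
\label{cornorm}
There is an absolute constant $C'$ such that, under the hypotheses of Theorem \ref{thmmain}, for all real numbers $(z_e)_{e\in E}$,
$$\sum_{e\neq e'}|z_ez_{e'}\Cov(x_e,x_{e'})|\leq C'|q-1|\sum_ez_e^2\;.$$
In particular, $\Var(|x|)\leq(1/4+C'c)\,n$.
\end{cor}
\begin{proof}
Rank the edges by decreasing values of $|z_e|$. For $i\geq0$, let $S_i$ be the set of edges with rank in $[2^i,2^{i+1}[$, and let $\gamma_i$ be the maximum of $|z_e|$ on $S_i$. Then $\sum_i2^i\gamma_i^2\leq3\sum_ez_e^2$. For $i\neq j$, Theorem \ref{thmmain} gives
$$\Gamma_G(S_i,S_j)\leq C|q-1|\,2^{(i+j)/2}\,2^{-\delta|i-j|}\;.$$
Splitting $S_i$ at random into two parts shows that the pairs of distinct edges of $S_i$ obey the same bound, with $j=i$ and $4C$ in place of $C$. We conclude by the Cauchy--Schwarz inequality, since $\sum_{i\in\ZZ}2^{-\delta|i|}$ is finite.
\end{proof}

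\begin{thm}
\label{thmwidth}
There is an absolute constant $c'>0$ with the following property. Let $1\leq q\leq1+c$, and let $G$ have $n$ edges. Let $A$ be a non trivial increasing event whose transition interval at level $\eps$ is contained in $[\gamma,1-\gamma]$. Then
$$\tau(A,\eps)\geq c'\gamma(1-2\eps)\,n^{-1/2}\;.$$
If moreover $A$ is the event that two given vertices are connected, then
$$\tau(A,\eps)\geq c'\gamma(1-2\eps)\,n^{-1/2+\delta}\;.$$
\end{thm}
\begin{proof}
By \eqref{eqderiv}, it is enough to bound $\Cov(\II_A,|x|)$ by absolute multiples of $n^{1/2}$ and $n^{1/2-\delta}$ respectively. The first bound follows from Corollary \ref{cornorm}.

For the second one, suppose that $q>1$. Let $G^+$ be obtained by adding a fair edge $e_0$ between the two vertices. Given the other edges, $e_0$ is open with probability $1/(1+q)+\beta\II_A$, where $\beta=(q-1)/(2q+2)$. Thus, for $e\in E$,
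$$\Cov_{G^+}(x_e,x_{e_0})=\beta\,\Cov_{G^+}(x_e,\II_A)\;.$$
The marginal of $\phi_{G^+}$ on $E$ has a density with respect to $\phi_G$ which is proportional to 1 on $A$ and to $(1+1/q)/2$ outside $A$. So the conditional laws given $\II_A$ are the same in $G$ and $G^+$, and $\Var_G(\II_A)\leq2\Var_{G^+}(\II_A)$. Hence
$$\sum_{e\in E}|\Cov_G(x_e,\II_A)|\leq\frac2\beta\,\Gamma_{G^+}(E,\{e_0\})\leq12\,C\,n^{1/2-\delta}\;.$$
The case $q=1$ follows by continuity.
\end{proof}

\section{How to get uniqueness and rapid mixing from the covariance bound}
\label{consequences}
For $q\geq1$, let $\phi^0_{p,q}$ and $\phi^1_{p,q}$ be the free and wired random-cluster measures on $\ZZ^d$. The infinite-volume measure is unique exactly when they are equal.

\begin{thm}
\label{thmunique}
Let $1\leq q\leq1+c$. For every $d\geq2$ and every $p\in[0,1]$, we have $\phi^0_{p,q}=\phi^1_{p,q}$.
\end{thm}
\begin{proof}
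The cases $p=0$ and $p=1$ are trivial. For a box with $n$ edges, and $u=\log(p/(1-p))$, let
$$F_n(u)=\frac1n\log\sum_xe^{u|x|}q^{k(x)}\;.$$
As the box grows, $F_n$ converges to the pressure $F$, and $\phi^0_{p,q}=\phi^1_{p,q}$ if and only if $F$ is differentiable at $u$ (see \cite{Grimmett}, Theorems 4.58 and 4.63).

By Corollary \ref{cornorm}, $F_n''=\Var(|x|)/n$ lies between 0 and an absolute constant $M$. In the limit, $F$ is convex and $F(u)-Mu^2/2$ is concave. So $F$ is differentiable everywhere, and $F'$ is even $M$-Lipschitz.
\end{proof}

One step of the \emph{heat-bath dynamics} picks an edge uniformly at random and resamples its state given the others. We use a result of Anari, Liu and Oveis Gharan (\cite{ALO}, Theorem 1.3). To a law with full support on $\{0,1\}^n$, associate the matrix $\Psi$ with zero diagonal and other entries
$$\Psi(e,e')=\PP(x_{e'}=1\mid x_e=1)-\PP(x_{e'}=1\mid x_e=0)\;.$$
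Suppose that the largest eigenvalue of $\Psi$ is at most $\beta<1$, for this law and for every law obtained from it by fixing some coordinates. Then the spectral gap of the dynamics is at least
\begin{equation}
\label{eqalo}
\frac1n\prod_{i=1}^{n-1}\Big(1-\frac\beta i\Big)\;.
\end{equation}
Decreasing $c$ if necessary, we suppose that $6C'c\leq1/2$.

\begin{thm}
\label{thmalgo}
Let $1\leq q\leq1+c$ and $0<\zeta<1/2$.
\begin{enumerate}
\item On every fair graph with $n$ edges, and from any initial state, the heat-bath dynamics is within total variation distance $\zeta$ of $\phi_G$ after $O\big(n^{1+12C'(q-1)}(n+\log(1/\zeta))\big)$ steps.
\item Let $q$ be fixed and rational. There is a randomized algorithm which, given any graph with rational parameters $p_e\in[0,1]$, computes $Z_G$ within a factor $1\pm\zeta$ with probability at least $3/4$. Its running time is polynomial in $1/\zeta$ and in the size of the input.
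\end{enumerate}
\end{thm}
\begin{proof}
For $e\neq e'$, we have $\Psi(e,e')=\Cov(x_e,x_{e'})/\Var(x_e)$, and $\Var(x_e)\geq1/6$ on a fair graph. Minors of fair graphs are fair. By Corollary \ref{cornorm}, we may therefore take $\beta=6C'(q-1)\leq1/2$ in \eqref{eqalo}, and the gap is at least $e^{-1}n^{-1-2\beta}$. Every configuration has probability at least $4^{-n}$, whence the first assertion.

Suppose that $G$ is fair. The probability that all the edges are closed is $2^{-n}q^{|V|}/Z_G$. It is also a product of $n$ conditional probabilities. Each of them lies in $[1/4,3/4]$ and is a one-edge marginal in a fair subgraph. By the first assertion, polynomially many samples estimate all of them within a factor $1\pm\zeta/(10n)$, with probability at least $3/4$. This is the usual reduction from counting to sampling \cite{JVV}.

For general parameters, $Z_G$ is affine in each $p_e$, and its values at $p_e=0$ and $p_e=1$ differ by a factor at most $q\leq2$. Thus $|\partial\log Z_G/\partial p_e|\leq1$. By Lemma \ref{lemapprox}, we can build fair networks $H_e$ of polynomial size with $|p(H_e)-p_e|\leq\zeta/(10n)$. Replacing every $p_e$ by $p(H_e)$ changes $\log Z_G$ by at most $\zeta/10$. The product $(H_e)\otimes G$ is fair, and the factors $b_0(H_e)+b_1(H_e)$ are explicit. Proposition \ref{propprod} therefore brings us back to the fair case.
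\end{proof}

In terms of the Tutte polynomial, Theorem \ref{thmalgo} gives an approximation scheme on all graphs at each rational point $(X,Y)$ with $X,Y>1$ and $1\leq(X-1)(Y-1)\leq1+c$.

\end{document}
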